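# Near-Optimal Policies for Non-Preemptive Multi-Server Scheduling of Jobs with Decaying Value and Bounded Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patients, perishable goods or messages wait for service, the benefit of serving them declines. We study the model of Master, Chan, and Bambos, in which jobs with independent random service times and arbitrary non-increasing values are scheduled without preemption on $N$ identical servers. Their main guarantee is a $(2+\Delta)$-approximation, where $\Delta$ is the expected longest service time divided by the smallest mean. We show that if the coefficients of variation of the service times are bounded by a constant, then for every fixed $\eta>0$ a $(1+\eta)$-approximate policy can be computed in polynomial time. This holds for any number of servers and any spread of the means, with no extra time or capacity. The same conclusion holds whenever $\Delta$ is bounded by a constant. For unrestricted distributions we adapt known techniques to obtain the factor $\min\{2,\,1+O(\sqrt{\log N/N})\}$ for $N\ge2$, and the factor $2$ for $N=1$. Throughout, distributions and values are tabulated slot by slot, and performance is measured from the initial state against the best adaptive policy.

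## 1. Introduction

After a mass casualty incident, a hospital must assign many patients to a few operating rooms. Each patient deteriorates at an individual pace, the length of an operation is uncertain, and an operation cannot be interrupted. Master, Chan, and Bambos (2016) model this as the non-preemptive scheduling of jobs with decaying value. They show that computing an optimal policy is NP-hard and then analyze myopic rules.

Let $\sigma_j$ be the service time of job $j$. Their main theorem states that serving jobs by expected reward per unit of expected time is a $(2+\Delta)$-approximation, where
$$\Delta=\frac{\mathbb E[\max_j\sigma_j]}{\min_j\mathbb E[\sigma_j]}.$$
This factor is at least $3$, and it grows when short and long procedures are mixed. For identically distributed service times they improve it to $2$.

We ask how much of this loss is unavoidable for a policy computed in polynomial time. Our answers are as follows.

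- If the coefficients of variation are bounded by a constant, there is a polynomial-time approximation scheme (PTAS) for any number of servers (Theorem 1). The condition concerns each job separately, so $\Delta$ may be arbitrarily large. The surgical simulations of Master et al. use coefficients of at most $1.5$.
- If $\Delta$ is bounded by a constant, there is again a PTAS (Corollary 1). Thus, on every class of instances where $2+\Delta$ is a constant guarantee, it can be replaced by $1+\eta$.
- For arbitrary distributions, a simple policy achieves the factor $2$, and another achieves a factor tending to $1$ as $N$ grows (Theorem 2).

Running times are measured against slot-by-slot tables of the input. The exponent of the PTAS is enormous, so it is a result about approximability rather than a practical method. We do not obtain a PTAS for unrestricted distributions.

After a review of related work, Section 2 describes the model. Section 3 defines the policies and states their guarantees, and Section 4 concludes. The proofs are in the appendices.

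### 1.1. Literature Review

The closest work is Master et al. (2016), which follows an analysis of greedy schedules by Chan and Bambos (2009). Dean (2005) studies approximation algorithms for stochastic jobs with hard deadlines.

With one server and a common deadline, the model is the stochastic knapsack problem of Dean, Goemans, and Vondrák (2008). Ma (2018) gives a $(2+\eta)$-approximation for its version with correlated rewards and unary sizes. His rounding carries over to our model with one server, and he shows that his linear program cannot give a factor below $2$. Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) reach $1+\eta$ by enlarging the capacity. Their idea of treating many small jobs as one block underlies our batches. Fu, Li, and Xu (2018) extend that idea to dynamic programs whose state, apart from the remaining items, takes a constant number of values. Exact times on several servers do not meet this requirement.

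With one server and deterministic times, the model is the sequencing form of generalized incremental knapsack. Faenza, Segev, and Zhang (2023) give a polynomial-time $(2+\eta)$-approximation and a quasi-polynomial approximation scheme. They allow times written in binary, which we do not. We follow them in classifying jobs as large or small relative to a growing scale.

Also in the deterministic setting, a PTAS is known for a common deadline on several servers (Chekuri and Khanna 2005), and for one server under a continuity condition on the profits (da Silva, Pedrosa, and Schouery 2026). Recent progress on throughput maximization (Armbruster et al. 2026, Cherniavskii et al. 2026) concerns deterministic jobs with release times. We know of no earlier approximation scheme for random service times and arbitrary decay on several servers.

Theorem 2 adapts known methods. Its first part is a stochastic version of the two-pass local ratio algorithms of Berman and DasGupta (2000) and Bar-Noy et al. (2001). Its second part is independent rounding with slack, as used for many machines by Im, Li, and Moseley (2020) and for reusable resources by Feng, Niazadeh, and Saberi (2022). The proof of Theorem 1 borrows shifting (Hochbaum and Maass 1985) and color coding (Alon, Yuster, and Zwick 1995).

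## 2. Model Formulation

### 2.1. System Dynamics

There are jobs $1,\dots,J$ and $N\le J$ identical servers. At time $0$ all jobs are waiting and all servers are free. The service times $\sigma_j\in\{1,\dots,T\}$ are independent, with means $m_j$. A job started in slot $t$ occupies its server in slots $t,\dots,t+\sigma_j-1$ and earns $v_j(t+\sigma_j)$. Each $v_j$ is non-negative, non-increasing, and zero after time $T$. The input lists the rational numbers $\mathbb P(\sigma_j=t)$ and $v_j(t)$ for all $j$ and all $t\le T$.

A policy observes completions as they happen. It may idle, randomize, and leave jobs unserved. We write $V^\pi$ for the expected total reward of policy $\pi$ and $V^*$ for the maximum. By backward induction, a deterministic policy attains $V^*$.

The start time of a job is independent of its own service time. We may therefore credit a job started at time $t$ with
$$r_j(t)=\mathbb E[v_j(t+\sigma_j)].$$
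From now on we use only that $r_j$ is non-negative, non-increasing, and zero for $t\ge T$. In particular, we will sometimes change the service times while keeping the functions $r_j$. For a set $X$ of jobs, put
$$m(X)=\sum_{j\in X}m_j,\qquad r(X,t)=\sum_{j\in X}r_j(t).$$

**Definition 1.** A policy $\pi$ is an *$\alpha$-approximation* if $V^*\le\alpha V^\pi$. It is *polynomial-time* if its preprocessing and its decisions take polynomial time.

This definition concerns the initial state. The bounds of Master et al. are also stated for states with jobs in progress, which we do not treat.

### 2.2. Preliminary Mathematical Results

A standard reduction shows that the dependence on $1/\eta$ in our schemes cannot be made polynomial.

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no $(1+\eta)$-approximation runs in time polynomial in the input size and $1/\eta$, even for deterministic service times with $\Delta<2$.*

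## 3. Policies and Performance Guarantees

A better analysis of the rate greedy rule cannot remove the dependence on $\Delta$.

**Example 1.** Take one server and two deterministic jobs. Job 1 has length $1$, value $1+\delta$ and deadline $D+1$. Job 2 has length $D$, value $D$ and deadline $D$. Then $\Delta=D$. The rate greedy rule starts job 1 and earns $1+\delta$, while the other order earns $D+1+\delta$.

We therefore consider three policies that look ahead.

1. **The limited-memory policy.** Let $\mathcal F$ be a family of job sets containing $\emptyset$. We define a Markov decision problem $\mathcal M(\mathcal F)$ on slots $0,\dots,T-1$. Its state records the jobs in progress, their servers and start times, and a *memory* $S\in\mathcal F$, initially empty.

   In slot $t$ the controller starts a set $A$ of jobs on free servers, with $A\cap S=\emptyset$. It also chooses the next memory $S'\in\mathcal F$, with $S'\supseteq A$. It receives
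   $$r(A,t)-r(S\setminus S',t+1).$$
   Thus it may forget a job by paying a *refund* equal to the job's current reward. A forgotten job may be started again, with a fresh independent service time.

   The limited-memory policy follows an optimal controller. When the controller repeats a job, the policy samples the service time itself and idles for that long.

2. **The priced policy.** Order the pairs $z=(t,n)$ of a slot $t<T$ and a server $n$ lexicographically. Going backward through them, set
   $$c_z(j)=\sum_{z'>z:\ j(z')=j}g_{z'}+\sum_{t<t'<T}\mathbb P(\sigma_j>t'-t)\,g_{(t',n)}.$$
   Let $j(z)$ maximize $r_j(t)-c_z(j)$, and let $g_z$ be the positive part of the maximum. Going forward, start $j(z)$ at $z$ if $g_z>0$, the server is free, and the job is still waiting.

3. **The ticket policy.** Maximize $\sum_j\sum_{t<T}r_j(t)x_{jt}$ over $x\ge0$ subject to
   $$\sum_t x_{jt}\le1\quad\text{for all }j,\qquad \sum_j\sum_{t'\le t}\mathbb P(\sigma_j>t-t')\,x_{jt'}\le N\quad\text{for all }t. \tag{1}$$
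   Let $\beta=\sqrt{\ln N/N}$. Each job independently draws at most one ticket, receiving ticket $t$ with probability $(1-\beta)x_{jt}$. It starts at that time if a server is free and is discarded otherwise.

Let $U(\mathcal F)$ be the optimal value of $\mathcal M(\mathcal F)$. The refunds make it a lower bound on the true reward.

**Proposition 2.** *The limited-memory policy earns at least $U(\mathcal F)$ in expectation. For fixed $N$, it runs in time polynomial in the input size and $|\mathcal F|$.*

Our main result rests on showing that a family of polynomial size suffices.

**Theorem 1.** *Fix $C\ge1$ and $\eta>0$. There is a polynomial-time randomized $(1+\eta)$-approximation for all instances satisfying*
$$\mathbb E[\sigma_j^2]\le C\,m_j^2\quad\text{for every }j. \tag{2}$$
*The number of servers is part of the input, and the degree of the polynomial depends only on $C$ and $\eta$.*

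The proof imitates an optimal policy. Because the decay is arbitrary, even one slot of delay can destroy a reward. Moreover, a server cannot simply work ahead, since its next job may depend on a completion at another server.

We therefore start the relatively large jobs at exactly their original times. Only $O(\log T)$ of them are needed, so they can be remembered through $O(\log T)$ random colors. The small jobs are replaced by similar jobs taken in a canonical order. These are moved earlier only across intervals in which no new information arrives. Finally, we give up occasional intervals and use them to serve the small jobs of highest reward rate. The other small jobs are then cheap to forget.

A bound on $\Delta$ does not imply (2), but it can be reduced to it.

**Corollary 1.** *Fix $\bar\Delta\ge1$ and $\eta>0$. There is a polynomial-time randomized $(1+\eta)$-approximation for all instances with $\Delta\le\bar\Delta$, on any number of servers.*

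The other two policies need no distributional assumption. The ticket policy also supplies the case of large $N$ in Theorem 1.

**Theorem 2.** *For every instance:*

*(a) the priced policy is a $2$-approximation;*

*(b) the ticket policy earns at least $\big(1-\sqrt{\ln N/N}-1/\sqrt N\big)V^*$.*

*Both policies are polynomial-time.*

**Table 1.** Approximation factors from the initial state, for tabulated input.

| Service times | Rate greedy bound of Master et al. | This paper |
|---|---|---|
| Bounded $\Delta$ | $2+\Delta$ | $1+\eta$ |
| Bounded coefficients of variation | $2+\Delta$, unbounded | $1+\eta$ |
| Arbitrary | $2+\Delta$, unbounded | $2$, and $1+O(\sqrt{\log N/N})$ for large $N$ |

## 4. Conclusion

When each service time has bounded variability, the optimal adaptive policy can be approximated to any fixed accuracy in polynomial time. Arbitrary decay, widely different means and interaction among the servers do not prevent this.

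Our argument uses the moment bound to make batches of small jobs predictable and to limit the number of large jobs. We leave open whether the multi-server problem has a PTAS without it. It would also be valuable to handle times written in binary, and to find a scheme fast enough for use in triage.

## Appendix A. Proofs of the Preliminary Results and Theorem 2

### A.1. Proof of Proposition 1

In 3-Partition we are given $3N$ integers in $(T/4,T/2)$ with sum $NT$. We must decide whether they split into $N$ triples of sum $T$. This is NP-complete with unary input (Garey and Johnson 1979).

Use the integers as service times, with unit values and common deadline $T$. Then $\Delta<2$. We have $V^*=3N$ if a partition exists, and $V^*\le3N-1$ otherwise. In the first case, a $(1+1/(6N))$-approximation has expected reward above $3N-1/2$. One run of it therefore exhibits a partition with probability above $1/2$. ∎

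### A.2. Proof of Proposition 2

Suppose the controller starts $j$ at time $t$ and next starts it at time $t'$. The job is in memory at $t+1$ but not at $t'$. In between, it incurs a refund of at least $r_j(t')$. Hence the controller's net reward is at most the reward of its first starts, which the real policy collects.

There are at most $T(JT+1)^N|\mathcal F|$ states and $(J+1)^N|\mathcal F|$ actions per state. Backward induction gives the running time. ∎

### A.3. Proof of Theorem 2

(a) Say that a start of $j$ at $z$ *claims* every pair that the job occupies. Separately, it claims every pair $z'>z$ with $j(z')=j$. Give pair $z'$ the weight $g_{z'}$. The conditional expected weight claimed by this start is $g_z+c_z(j)\ge r_j(t)$. Any policy claims each pair at most twice, so $V^*\le2\sum_zg_z$.

For the starts of the priced policy, $g_z+c_z(j)=r_j(t)$. This policy claims every pair $z$ with $g_z>0$, because either the pair is occupied or $j(z)$ was started earlier. It therefore earns at least $\sum_zg_z$.

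(b) The start probabilities of an optimal policy satisfy (1), so the linear program has value at least $V^*$. A job with ticket $t$ is discarded only if at least $N$ other jobs $j'$ hold tickets $t'$ with $t'\le t<t'+\sigma_{j'}$. These events are independent of each other and of the job's own ticket. Their probabilities sum to at most $(1-\beta)N$.

By the Chernoff bound, the job is discarded with probability at most
$$\big((1-\beta)e^\beta\big)^N\le e^{-\beta^2N/2}=N^{-1/2}.$$
The expected reward is thus at least $(1-\beta)(1-N^{-1/2})V^*$. ∎

## Appendix B. Some Useful Lemmas

List the starts of a run chronologically, breaking ties by server. The job, time and server of each start are determined by the policy's randomization and the service times of the preceding starts.

**Lemma 1 (Cutting a run).** *Suppose a rule decides whether to cut a run after its $n$th start, using information independent of the service times of the jobs not yet started. Then the expected reward of the starts after the cut is at most $\mathbb P(\text{a cut occurs})\,V^*$.*

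*Proof.* Condition on that information, the randomization, and the first $n$ service times. An admissible policy can idle in place of the first $n$ jobs and reproduce the rest of the run. Its expected reward is at most $V^*$. ∎

An instance has *$\epsilon$-checkpoints* if $\mathbb P(\sigma_j=x\mid\sigma_j\ge x)\ge\epsilon$ for every job $j$ and every $x$ in the support of $\sigma_j$.

**Lemma 2 (Checkpoints).** *Let $0<\epsilon\le1/2$ be a fixed rational. An instance satisfying (2) can be transformed in polynomial time into one that has $\epsilon$-checkpoints, satisfies (2) with $4C$, and has optimal value at least $V^*$. Any policy for the new instance yields a policy for the original with $1-\epsilon$ times its value.*

*Proof.* Keep the rewards $r_j$. Define $\tilde\sigma_j$ by rounding each positive probability $\mathbb P(\sigma_j>x)$ down to an integer power of $1-\epsilon$. Each drop of the new tail is by a factor of $1-\epsilon$ or smaller, which gives the checkpoints. Also
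$$(1-\epsilon)\,\mathbb P(\sigma_j>x)\le\mathbb P(\tilde\sigma_j>x)\le\mathbb P(\sigma_j>x). \tag{3}$$
Hence the second moment does not increase, and the mean is at least $m_j/2$.

A server can simulate any stochastically longer service time. At completion, it draws the longer time from a monotone coupling and waits for the remainder. The right inequality in (3) therefore shows that the optimum does not decrease.

Conversely, when a policy for the new instance starts $j$, omit the job with probability $\epsilon$ and start it otherwise. By the left inequality in (3), the resulting occupation time can be extended to a copy of $\tilde\sigma_j$. This reproduces the run and collects each reward with probability $1-\epsilon$. ∎

## Appendix C. Proof of Theorem 1

If $N$ exceeds a constant depending on $\eta$, we apply Theorem 2(b). So let $N$ be constant. Fix an integer $k\ge64$ and put $\epsilon=1/k$.

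By Lemma 2 we may assume $\epsilon$-checkpoints. We keep the names $C$, $m_j$ and $V^*$ for the transformed instance, and take $C$ to be an integer. We will construct polynomially many families of polynomial size, one of which satisfies
$$U(\mathcal F)\ge(1-32\epsilon)V^*. \tag{4}$$
The algorithm solves $\mathcal M(\mathcal F)$ for each family and keeps the best. By Proposition 2 and Lemma 2, it earns at least a fraction $1-33\epsilon$ of the original optimum. For large $k$ this proves the theorem.

### C.1. The Families

**Constants.** Put
$$\Lambda=2Nk^2,\qquad K=2N\Lambda^{k-1},\qquad\gamma=\epsilon^2/K,\qquad\kappa_1=\epsilon.$$
For $u=1,\dots,k$ in turn, set
$$b_u=\frac{16CK}{\kappa_u},\qquad H_u=\left\lceil\frac{2(N+b_u)}{\epsilon\gamma}\right\rceil.$$
Let $\delta_u$ be the largest integer power of $\Lambda$ with $N(2H_u+k)\delta_u\le\epsilon^2$, and set
$$\Gamma_u=2^{H_u}(K/\delta_u+1),\qquad\Theta_u=(1+1/\gamma)^{\Gamma_u},\qquad\kappa_{u+1}=\frac{\epsilon\gamma^2\delta_u^2}{16CK\Theta_u}. \tag{5}$$
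The sequence $\kappa_u$ is decreasing. All these numbers depend only on $N$, $C$ and $k$.

A family is specified by two indices $o,u\in\{1,\dots,k\}$ and a coloring. We drop the subscript $u$, writing $\bar\kappa=\kappa_u$ and $\kappa=\kappa_{u+1}$. Define the *scales*
$$s_i=\Lambda^{o+(i-1)k}\quad(i\ge0),\qquad\text{so that}\qquad Ks_i=\epsilon^2s_{i+1}. \tag{6}$$

**Priority sets.** Put $D_0=\emptyset$ and $D_{\le i}=D_0\cup\dots\cup D_i$. For $i\ge1$ with $s_i<T$, consider the jobs outside $D_{\le i-1}$ with $m_j\le\epsilon s_i$. Add them to $D_i$ in decreasing order of $r_j(s_i)/m_j$, until $m(D_i)\ge\epsilon s_i$ or none remains. Let $\rho_i$ be the largest ratio among those left over, or $0$ if there are none. For $s_i\ge T$, put $D_i=\emptyset$ and $\rho_i=0$.

Then $m(D_i)\le2\epsilon s_i$, and for $i\ge1$,
$$r_j(t)\le\rho_im_j\qquad\text{if }j\notin D_{\le i},\ m_j\le\epsilon s_i,\ t\ge s_i. \tag{7}$$
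The *rank* of $j$ is the index $i$ with $j\in D_i$, or $\infty$ if there is none.

**Lemma 3.** $\sum_{i\ge1}\rho_is_i\le2V^*/\epsilon$.

*Proof.* Run $D_1,D_2,\dots$ consecutively on one server. Since $m(D_{\le i})\le4\epsilon s_i$, Markov's inequality shows that each job of $D_i$ starts by time $s_i$ with probability at least $1/2$. By construction, $r(D_i,s_i)\ge\epsilon s_i\rho_i$. ∎

**Colors.** Put $B=\lceil b(1+\log_2T)/\epsilon\rceil$ and $Q=kB$. Fix a prime $p\in(J,2J]$. The colorings are the maps $j\mapsto((xj+y)\bmod p)\bmod Q$, with $1\le x<p$ and $0\le y<p$. Under a uniformly random coloring, two distinct jobs share a color with probability at most $1/Q$ (Carter and Wegman 1979).

**The family.** A *threshold set* has the form $\{j:f(j)\le x\}$, where $x$ is real and $f(j)$ is one of
$$j,\qquad m_j,\qquad\text{the rank of }j,\qquad r_j(t)/m_j\quad(0\le t\le T).$$
Let $q=(K/\delta)\Theta(2\Gamma+4)+3$. A member of $\mathcal F$ is the union of some color classes with a Boolean combination of at most $q$ threshold sets. Thus
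$$|\mathcal F|\le2^Q\,2^{2^q}\big((J+1)(T+4)\big)^q.$$
Since $Q=O(1+\log T)$, all the families can be listed in polynomial time.

To prove (4), it suffices to exhibit a randomized, history-dependent controller for $\mathcal M(\mathcal F)$ with that value. This controller need not be efficient.

### C.2. The Reference Run

Run a deterministic optimal policy on the service times $(\sigma_j)$. We may assume that it starts nothing at or after time $T$.

Divide the run into *epochs*. Epoch $e$ lasts $\Lambda^e$ slots. The first epoch begins with the first start. Each later epoch begins with the first start at or after the end of the previous one. There are at most $1+\log_2T$ epochs.

For $i\ge1$, epoch $o+(i-1)k$ is called *gap $i$*. We write it as $[t_i-s_i,t_i)$, with $t_i=\infty$ if it never occurs, and put $t_0=0$. *Phase $i$* is the time from $t_i$ to the beginning of gap $i+1$. It contains fewer than $k$ epochs. Each is longer than $s_i$, and their total length is at most $Ks_i/N$.

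A job started in phase $i$ is *covered* if it lies in $D_{\le i}$. Otherwise it is

- *big* if $m_j>\bar\kappa s_i$;
- *medium* if $\kappa s_i<m_j\le\bar\kappa s_i$;
- *small* if $m_j\le\kappa s_i$.

Since $s_0\le1$, every job started in phase $0$ is big.

A big job started at time $\tau$ reaches a *checkpoint* at each time $\tau+x$, where $x\le\sigma_j$ lies in the support of its distribution. Its completion is its last checkpoint. An *event* is the start of a big job or a checkpoint of one. Phase $i$ is *regular* if at most $H$ events occur from time $t_i$ up to and including the first slot of gap $i+1$.

Call phase $i\ge1$ *active* if $\kappa s_i\ge1$ and $\rho_i>0$. In any other phase, small jobs are absent or earn nothing, by (7). Cut the epochs of an active phase into *cells* of length $h=\delta s_i$. This length is a power of $\Lambda$ and is at least $1$, so it divides the epoch lengths. There are at most $K/\delta$ pairs of a cell and a server. For such a pair, let $X$ denote the set of small jobs started in that cell on that server.

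**Lemma 4.** *The following hold for the run of any deterministic policy.*

*(a) The expected number of big jobs in a phase is at most $b$.*

*(b) A phase is irregular with probability at most $\gamma$.*

*(c) In an active phase $i$, the sum $\xi_i=\sum_X(m(X)-h)^+$ over its pairs satisfies $\mathbb E[\xi_i]\le\epsilon^2s_i$.*

*Proof.* (a) The jobs started in an epoch of length $\ell$ satisfy $\sum_j\min(\sigma_j,\ell)\le2N\ell$. Over the phase, these sums total at most $2Ks_i$. The Paley–Zygmund inequality gives $\mathbb P(\sigma_j\ge m_j/2)\ge1/(4C)$. So each big start contributes at least $\bar\kappa s_i/(8C)$ in conditional expectation. The expected number of big starts is therefore at most $16CK/\bar\kappa=b$.

(b) The expected number of big jobs completing in the relevant interval is at most $N+b$. Whether a checkpoint at time $t$ is reached and lies in this interval is determined before time $t$. Given that history, it is a completion with probability at least $\epsilon$. So the expected number of events is at most $b+(N+b)/\epsilon\le\gamma H$. Now apply Markov's inequality.

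(c) Fix an epoch number, a cell position within it, and a server. Let $x=\mathbb E[m(X)]$ and $Z=\sum_{j\in X}(m_j-\sigma_j)$. In the order of the starts, $Z$ is a sum of martingale differences. By (2), both $\mathbb E[Z^2]$ and $\mathbb E[\sum_{j\in X}\sigma_j^2]$ are at most $C\kappa s_ix$.

All jobs of $X$ except the last finish inside the cell, so $m(X)\le h+\max_{j\in X}\sigma_j+Z$. By (5), $C\kappa s_i\le\gamma^2h/16$. Hence
$$\mathbb E[(m(X)-h)^+]\le2\sqrt{C\kappa s_ix}\le\tfrac\gamma2\sqrt{hx}.$$
This gives $x\le h+\frac12\sqrt{hx}$, so $x\le2h$. The displayed quantity is then at most $\gamma h$. Summing over the pairs gives $\gamma Ks_i=\epsilon^2s_i$. ∎

The epochs do not depend on $o$ or $u$. Choose $o$ so that the jobs started in gaps have expected reward at most $\epsilon V^*$. Given $o$, a job is medium for at most one value of $u$. Choose $u$ so that the medium jobs have expected reward at most $\epsilon V^*$.

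Finally, cut the run after its $B$th big start. By Lemma 4(a), a cut has probability at most $\epsilon$. By Lemma 1, it costs at most $\epsilon V^*$. We call the result the *reference run*, and all terms above now refer to it.

Let $M$ be its set of big jobs, $Y_i$ its covered jobs in $D_i$, and $A_i$ its small jobs of phase $i$. Let $R(\cdot)$ denote reward in this run. Then $|M|\le B$, and
$$\mathbb E\Big[R(M)+\sum_iR(Y_i)+\sum_iR(A_i)\Big]\ge(1-3\epsilon)V^*. \tag{8}$$

### C.3. The Plan

We next define a *plan*, which is a function of $(\sigma_j)$ alone. It consists of single jobs and of *batches*. A batch is a list of jobs together with a server and a time window. Every planned job receives a *credit*.

The planner follows the reference run in real time. It may read $\sigma_j$ once it is certain that $j\notin M$. It therefore knows the service time of a job started in a gap as soon as that job starts. From time $t_i$ on, it also knows the service times of all jobs that could be covered, medium or small in phase $i$. About big jobs, it learns only the outcomes of their checkpoints, as they occur.

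**Big jobs.** Each big job is planned at its reference time on its reference server. Its credit is its reference reward.

**Types.** Fix an active phase $i$. Its *pool* is
$$P_i=\{j:m_j\le\kappa s_i\}\setminus(D_{\le i}\cup M).$$
The pool contains $A_i$. It is known at time $t_i$, because jobs with such small means cannot be big later.

Given the planner's knowledge, the run from $t_i$ through the first slot of gap $i+1$ is determined by a sequence of binary checkpoint outcomes. Hence at most $2^H$ possible continuations make the phase regular. Let $G_i$ consist of the left endpoints of the cells and the time $t_{i+1}$, taken over all these continuations. Then $|G_i|\le\Gamma$.

The *type* of $j\in P_i$ is the vector
$$\Big(\big\lfloor r_j(t)/(\gamma\rho_im_j)\big\rfloor\Big)_{t\in G_i}.$$
By (7), there are at most $\Theta$ types.

**Cell batches.** A cell $[a,a+h)$ is *clear* if it is not the first in its epoch and no event occurs in $[a-h,a+h)$. The planner can simulate the run up to the next event. At time $a-h$ it therefore knows whether the cell is clear and, if so, its sets $X$.

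Process the pairs with a clear cell and $X\ne\emptyset$ in chronological order. Choose a maximal subset $X^-\subseteq X$ with $m(X^-)\le(1-\gamma)h$. Let $X^-_\theta$ be its jobs of type $\theta$.

For each type $\theta$, list the pool jobs of that type not yet chosen in this phase, in index order. Let $X'_\theta$ be the longest initial segment with total mean at most $m(X^-_\theta)$. The sets $X^-$ are disjoint subsets of the pool, and no earlier pair took more than its demand. So the remaining supply is at least $m(X^-_\theta)$, and
$$m(X^-_\theta)-\kappa s_i\le m(X'_\theta)\le m(X^-_\theta). \tag{9}$$

The batch $X'$ lists these segments type by type. It is planned on the same server, in the window $[a-h,a)$, with credit $r_j(a)$ for each job $j$.

No big job occupies this server during the window. Indeed, in the absence of events such a job would also occupy the whole cell, contradicting $X\ne\emptyset$.

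Let $A_i^-$ and $A_i'$ be the unions of the sets $X^-$ and $X'$ in phase $i$. Both are empty in an inactive phase, and both have total mean at most $Ks_i$. By (6) and (7),
$$r(A\setminus D_{i+1},t_{i+1})\le\epsilon^2\rho_{i+1}s_{i+1}\qquad\text{for }A\in\{A_i^-,A_i'\}. \tag{10}$$

**Priority batches.** Consider the server that makes the first start of gap $i$. It holds no big job during the gap. On it we plan the batch
$$L_i=D_i\setminus(M\cup A'_{i-1}),$$
in index order, with window $[t_i-s_i/2,t_i)$ and credit $r_j(t_i)$ for each job. This list is known when the gap begins, since members of $D_i$ cannot be big later.

### C.4. The Credit of the Plan

**Lemma 5.** *The expected total credit is at least $(1-23\epsilon)V^*$.*

*Proof.* We compare the credit with (8). Big jobs contribute equally to both.

For covered jobs, fix $i\ge0$ and write $t=t_{i+1}$. The jobs of $Y_{i+1}$ start at time $t$ or later, and they lie in $D_{i+1}\setminus(M\cup A_i)$. Both $A_i$ and $A_i'$ are disjoint from $M$. Using (10),
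$$\begin{aligned}R(Y_{i+1})-r(L_{i+1},t)&\le r(A_i'\cap D_{i+1},t)-r(A_i\cap D_{i+1},t)\\&\le r(A_i',t)-r(A_i^-,t)+\epsilon^2\rho_{i+1}s_{i+1}.\end{aligned}\tag{11}$$
Let $W_i$ be the credit of the cell batches of phase $i$. It remains to bound
$$\lambda_i=\big[R(A_i)-W_i\big]+\big[r(A_i',t)-r(A_i^-,t)\big].$$
This is zero in an inactive phase, so assume the phase is active.

*Case 1: the phase is irregular.* By (7),
$$\lambda_i\le\rho_i\big(m(A_i)+m(A_i')\big)\le\rho_i(\xi_i+2Ks_i).$$

*Case 2: the phase is regular.* At most $2H+k$ cells are not clear. By (5), $\Theta\kappa s_i\le\gamma h$. For a clear pair, maximality of $X^-$ gives $m(X\setminus X^-)\le(m(X)-h)^++2\gamma h$. Consequently,
$$m(A_i\setminus A_i^-)\le\xi_i+N(2H+k)h+2\gamma Ks_i\le\xi_i+3\epsilon^2s_i.$$
By (7), the reference reward of these jobs is at most $\rho_i(\xi_i+3\epsilon^2s_i)$.

Now take a clear pair with cell $[a,a+h)$. Regularity implies $a,t\in G_i$. At either time, the rewards per unit mean within one type lie in an interval of length $\gamma\rho_i$ and are at most $\rho_i$. Since $R(X^-)\le r(X^-,a)$, inequality (9) yields
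$$R(X^-)-r(X',a)\le\gamma\rho_ih+\Theta\rho_i\kappa s_i\le2\gamma\rho_ih$$
and
$$r(X',t)-r(X^-,t)\le\gamma\rho_ih.$$
Summed over the pairs, these contribute at most $3\epsilon^2\rho_is_i$. Hence $\lambda_i\le\rho_i(\xi_i+6\epsilon^2s_i)$.

The numbers $\rho_i$ and $s_i$ are deterministic. Combining the cases with Lemma 4(b) and (c) gives $\mathbb E[\lambda_i]\le9\epsilon^2\rho_is_i$. Including the last term of (11), the total expected loss is at most $10\epsilon^2\sum_{i\ge1}\rho_is_i$. By Lemma 3, this is at most $20\epsilon V^*$. ∎

### C.5. Executing the Plan

Choose the coloring at random, independently of $(\sigma_j)$. The controller acts as follows.

- It starts a big job at the planned time if the server is free and the job is not in memory. Otherwise it omits the job.
- It begins a batch if the server is free when the window opens. Otherwise it omits the batch. It runs the listed jobs consecutively, passing over those in memory, and starts none after the window closes.

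A big job that is started has service time $\sigma_j$. This is a fresh draw, because the planner has not read it. All other reference service times are the controller's private randomness. Each occurrence of a job in a batch has its own service time, independent of $(\sigma_j)$ and the coloring. The controller is therefore non-anticipating, and omissions do not affect the plan.

**The memory.** At time $t\in[t_i,t_{i+1})$, the memory is the union of:

1. the color classes of the big jobs whose reference starts precede $t$;
2. the set $D_{\le i}$;
3. the processed part of each cell batch of phase $i$, and of $L_{i+1}$.

The processed part is the whole list if the window has closed. Otherwise it is the initial segment ending with the last job started.

This memory contains the jobs started in the previous slot. We check that it belongs to $\mathcal F$. The processed jobs of one type in one cell batch form a set
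$$\{j:\ m_j\le\kappa s_i,\ \text{rank}(j)>i,\ j\text{ satisfies the inequalities of type }\theta,\ j_1\le j\le j_2\}\setminus M.$$
Apart from the removal of $M$, this uses at most $2\Gamma+4$ threshold sets. The removed jobs already lie in part 1, so their removal can be ignored.

Likewise, the jobs of $D_{i+1}\setminus L_{i+1}$ are in memory before the window of $L_{i+1}$ opens. So part 2 and the processed part of $L_{i+1}$ together need at most three threshold sets. The total is at most $q$.

**Refunds.** Jobs leave the memory only at the times $t_{i+1}$, and those that leave belong to $A_i'\setminus D_{i+1}$. By (10) and Lemma 3, the refunds total at most $2\epsilon V^*$.

**Collecting the credit.** Condition on $(\sigma_j)$, which fixes the plan. Call $i\ge1$ *good* if the following three conditions hold.

(i) The service times in all batches planned before gap $i$ total at most $s_i/2$.

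(ii) The service times in $L_i$ total at most $s_i/2$.

(iii) In each cell batch of phase $i$, the service times total at most $h$.

The total in (i) has mean at most $\sum_{i'<i}(2\epsilon+K)s_{i'}\le4Ks_{i-1}=4\epsilon^2s_i$. By Markov's inequality, (i) fails with probability at most $8\epsilon^2\le\epsilon$. Similarly, (ii) fails with probability at most $4\epsilon$.

A cell batch has mean at most $(1-\gamma)h$ and variance at most $C\kappa s_ih$. By Chebyshev's inequality and a union bound, (iii) fails with probability at most $CK\kappa/(\gamma^2\delta^2)\le\epsilon$.

Suppose $i$ is good. All jobs from earlier batches started before gap $i$, so they finish by its midpoint. On each server, the planned windows and the reference intervals of the big jobs are pairwise disjoint. By induction over time, each planned item of gap $i$ and phase $i$ finds its server free, and each batch finishes within its window. In phase $0$ only big jobs are planned, and they always find their servers free.

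When its turn comes, a planned job is in neither part 2 nor part 3 of the memory. It is in part 1 only if it shares a color with a different job of $M$. This has probability at most $B/Q=\epsilon$.

Thus each planned job earns at least its credit with conditional probability at least $1-7\epsilon$. By Lemma 5, the expected net reward is at least
$$(1-7\epsilon)(1-23\epsilon)V^*-2\epsilon V^*\ge(1-32\epsilon)V^*.$$
Some coloring does at least as well as this average. This proves (4) and Theorem 1. ∎

## Appendix D. Proof of Corollary 1

Fix a small rational $\epsilon\le1/4$, and take $\bar\Delta$ to be an integer. Put $\mu=\min_jm_j$ and $d=\lceil\bar\Delta\mu/\epsilon\rceil$, so that $d\le2\bar\Delta\mu/\epsilon$. By Markov's inequality, $\mathbb P(\max_j\sigma_j>d)\le\epsilon$. Considering the disjoint events that exactly one given job exceeds $d$, we get
$$\bar\Delta\mu\ge\mathbb E[\max_j\sigma_j]\ge\tfrac12\sum_j\mathbb E[\sigma_j\mathbf 1_{\{\sigma_j>d\}}].$$
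Call $j$ *exceptional* if $\mathbb E[\sigma_j\mathbf 1_{\{\sigma_j>d\}}]>\mu/2$. There are at most $4\bar\Delta$ exceptional jobs.

Let $\sigma_j'=\min(\sigma_j,d)$. For each exceptional job, independently replace this value by $d$ with probability $\epsilon/(4\bar\Delta)$. Keep the rewards $r_j$, and enlarge $T$ to $\max(T,d)=O(T)$.

Every job now has $\sigma_j'\le d$ and $\mathbb E[\sigma_j']\ge\epsilon d/(4\bar\Delta)$. For a non-exceptional job, the second bound follows from $\mathbb E[\sigma_j']\ge\mu/2$. Thus the new instance satisfies (2) with $C=4\bar\Delta/\epsilon$. Moreover, $\sigma_j'=\sigma_j$ for all $j$ simultaneously with probability at least $1-2\epsilon$.

Apply one policy to both instances, letting it stop starting jobs on any history for which it is undefined. The two runs agree up to and including the first start of a job with $\sigma_j'\ne\sigma_j$. By Lemma 1, transferring a policy out of either instance loses at most $2\epsilon$ times the optimum of that instance.

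The new optimum $V'$ therefore satisfies $V'\ge(1-2\epsilon)V^*$. Theorem 1 gives a policy worth at least $(1-\epsilon)V'$ in the new instance. In the original instance, this policy earns at least $(1-3\epsilon)V'\ge(1-5\epsilon)V^*$. Taking $\epsilon$ small enough completes the proof. ∎
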